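# The Exact Power of Adaptive Stepsizes in Stochastic Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variants of Stochastic Gradient Descent (SGD) choose their stepsizes on the fly, usually with the aim of matching a well-tuned constant stepsize. We determine, up to logarithmic factors, the best rate that any choice of stepsizes can achieve on non-convex functions with Lipschitz gradient and Hessian. With gradient noise of variance $\sigma^2$, reaching an iterate of gradient norm $\varepsilon$ takes
$$\widetilde\Theta\big(\varepsilon^{-7/4}+\sigma\varepsilon^{-11/4}+\sigma^2\varepsilon^{-7/2}\big)$$
stochastic gradients. The upper bound uses no momentum and no iterate averaging, and it can be attained without knowing $\sigma$. It improves polynomially on the classical SGD rate at every noise level. The lower bound holds even for stepsizes of either sign chosen in hindsight. General first-order methods do not pay the middle term, and we quantify how minibatches of varying size remove it.

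## 1 Introduction

SGD minimizes a function $f$ through the update
$$x_{t+1}=x_t-\eta_t g_t, \tag{1}$$
where $g_t$ is a stochastic gradient at $x_t$. The direction comes from the data, so the stepsize $\eta_t$ is the only thing left to design.

For smooth non-convex $f$, a tuned constant stepsize finds a point with $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-2}+\sigma^2\varepsilon^{-4})$ steps (Ghadimi & Lan, 2013). Zhuang, Cutkosky & Orabona (2019) showed that an online learner can recover this rate, up to logarithms, without knowing $\sigma$. Their benchmark is the best fixed stepsize. This leaves a more basic question: *how fast can SGD be when its stepsizes are chosen as well as possible?*

If only the gradient is Lipschitz, no algorithm beats the classical rate (Arjevani et al., 2023). The question has content once the Hessian is Lipschitz too. General first-order methods then need only $O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ gradients, but they move along combinations of gradients taken at different points.

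In this paper, we answer the question for this class at every noise level. We also let $g_t$ be an average of at most $b$ samples, so that $b=1$ is plain SGD. We prove that the sample complexity of (1), optimized over all stepsize rules, is
$$\widetilde\Theta\Big(\varepsilon^{-7/4}+\frac{\sigma}{\sqrt b}\,\varepsilon^{-11/4}+\sigma^2\varepsilon^{-7/2}\Big).$$
The dependence on the Lipschitz constants and on the initial gap is tight as well. Up to logarithms, this has three consequences.

- Stepsizes alone improve the classical rate by a factor of at least $\varepsilon^{-1/4}$, whatever the noise.
- Single-sample SGD can match the best first-order method exactly when $\sigma\lesssim\varepsilon$ or $\sigma\gtrsim\varepsilon^{3/4}$. At $\sigma=\varepsilon^{7/8}$, every stepsize rule needs $\varepsilon^{-15/8}$ samples, while general methods need $\varepsilon^{-7/4}$.
- With freely varying batch sizes, SGD is an optimal first-order method at every noise level.

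Section 2 reviews earlier results and Section 3 fixes the setting. Section 4 builds our main tool, a list of long steps that tolerates gradient errors. Section 5 turns it into an algorithm, and Section 6 removes the need to know the noise level. Section 7 proves the lower bound, and Section 8 lists open problems.

## 2 Related Work

Noise-adaptive versions of the classical rate are known for AdaGrad stepsizes (Ward et al., 2019; Li & Orabona, 2019) and for stepsizes learned from surrogate losses (Zhuang et al., 2019).

With a Lipschitz Hessian, momentum gives $O(\varepsilon^{-7/4})$ without noise (Li & Lin, 2023) and $O(\varepsilon^{-7/2})$ with noise (Cutkosky & Mehta, 2020). Patitucci et al. (2025) obtain $O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ with one method. Both terms are necessary for general first-order methods (Zhou, 2026; Zhang et al., 2026; Arjevani et al., 2020; 2023).

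The closest results concern the two ends of the noise range. For exact gradients, He & Jiang (2026) reach $O(\varepsilon^{-7/4})$ by stepsizes alone, and Liu et al. (2026) obtain a near-optimal rate with clipped Chebyshev steps. At $\sigma=0$, our bound recovers that of He & Jiang only up to logarithms. For bounded noise of constant size, Fang et al. (2019) prove $\widetilde O(\varepsilon^{-7/2})$ for an average of SGD iterates. Drori & Shamir (2020) give lower bounds for SGD with a class of adaptive stepsizes. To our knowledge, the middle term of our rate is new as both an upper and a lower bound, and so is the optimality of minibatch SGD at all noise levels.

Lebedev & Finogenov (1971) found a stable ordering of the Chebyshev stepsizes. Agarwal et al. (2021) bounded its response to gradient errors by a superlinear power of the condition number. We need a nearly linear bound, so we modify the schedule. For convex functions, stepsize-based acceleration follows different rates (Altschuler & Parrilo, 2025; Jeong & Hong, 2026; Divilkovskiy, 2026).

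We borrow several other ideas. Restarting upon leaving a ball is from Fang et al. (2019) and Li & Lin (2023). Geometric stepsize decay for the last iterate is from Ge et al. (2019). Our lower bound uses a variant of the chain of Carmon et al. (2020), noise in fresh directions as in Drori & Shamir (2020), and noise placed at the front of the chain as in Arjevani et al. (2023).

## 3 Definitions and Assumptions

Norms are Euclidean for vectors and spectral for matrices. The letters $C,c$ denote positive absolute constants that may change from line to line. The objective $f:\mathbb R^d\to\mathbb R$ satisfies $f(x_1)-\inf f\le\Delta$. The oracle returns $g(x,\xi)$, with an independent sample $\xi$ at each call. We assume the following for all $x,y$.

**H1:** $\mathbb E[g(x,\xi)]=\nabla f(x)$.

**H2:** $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

**H3:** $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|$.

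**H4:** $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$.

Fix a batch cap $b\in\{1,2,\dots,\infty\}$. In (1), $g_t$ is the average of $b_t\le b$ fresh oracle answers at $x_t$. A *stepsize rule* chooses $b_t$ from the past, and $\eta_t$ from the past and $g_t$, as clipping does. Its output is one of the iterates. Zero stepsizes are allowed, and their samples count toward the cost.

Set
$$\varepsilon_0=\min\Big\{(\Delta^2\rho)^{1/3},\frac{M^2}{\rho}\Big\},\qquad K=\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}},\qquad \kappa=\frac{M}{\sqrt{\rho\varepsilon}}.$$
We take $\varepsilon\le\varepsilon_0$, so $K,\kappa\ge1$. The complexity that we establish is
$$Q=Q_b(\varepsilon,\sigma)=K\left[\sqrt\kappa\Big(1+\frac{\sigma}{\varepsilon\sqrt b}\Big)+\frac{\sigma^2}{\varepsilon^2}\right].$$

We use two standard probabilistic facts.

**Robust center** (Nemirovsky & Yudin, 1983). The *center* of a list of vectors is the member around which the smallest ball contains more than half of the list. For $8\ell$ independent vectors with mean $\mu$ and variance at most $s^2$, the center is within $6s$ of $\mu$ with probability at least $1-e^{-\ell}$. Indeed, by the inequalities of Chebyshev and Hoeffding, with this probability more than half of the vectors lie within $2s$ of $\mu$. The center's ball then has radius at most $4s$ and contains one of them.

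**Bernstein's inequality** (Pinelis, 1994). Let $X_s$ be martingale differences in $\mathbb R^d$. Suppose that almost surely $\|X_s\|\le a$ and the conditional second moments sum to at most $V$. Then $\|\sum_sX_s\|\le\sqrt{2V\ell}+a\ell$ with probability at least $1-2e^{-\ell}$.

## 4 Stable Blocks

Consider a list of positive stepsizes $\gamma_1,\dots,\gamma_m$. Its *mass* is $\sum_s\gamma_s$. On a quadratic with curvature $\lambda$, the stretch of entries from $s$ to $t$ multiplies the gradient by
$$p_{s:t}(\lambda)=\prod_{i=s}^t(1-\gamma_i\lambda).$$
Empty products equal 1. Write $\|p\|=\max_{0\le\lambda\le1/2}|p(\lambda)|$. A list is *tame* if all its prefixes and suffixes have polynomials of norm at most 1. The *sensitivity* of entry $s$ is
$$\chi_s=\gamma_s\max_{s\le t\le m}\|p_{s+1:t}\|\ \ge\gamma_s.$$
It bounds how far a unit gradient error at step $s$ can move any later iterate.

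The next theorem packs mass $h$ into $O(\sqrt h)$ steps, with almost the same total sensitivity as $h$ unit steps.

**Theorem 1.** *Let $\ell\ge1$ be an integer and $\Lambda=12800\,\ell^2$. For each $h=4^j$ with integer $j\le\ell$, there is a tame list $\mathcal B_h$, called the block of scale $h$, such that:*

1. *its length is at most $4\max\{1,\sqrt h\}$ and its mass lies in $[h,2h]$;*
2. *its polynomial satisfies $|p(\lambda)|\le(1+h\lambda/2)^{-1}$ on $[0,1/2]$;*
3. *$\sum_s\chi_s\le\Lambda h$.*

We start from the ordering of Lebedev & Finogenov and prove the properties of it that we need.

**Lemma 2.** *For each power of two $n\ge2$, there is a tame list $\mathcal R_n$ of length at most $2n$ and mass $\frac43(n^2-1)$, with $\sum_s\sqrt{\gamma_s}\le4n\log_2n$. On $[0,1/2]$, its polynomial is at most $(1+n^2\lambda/2)^{-1}$ in absolute value, and every non-empty stretch satisfies*
$$|p_{s:t}(\lambda)|\le\max\Big\{1,\ 3\lambda\max_{s\le i\le t}\gamma_i\Big\}. \tag{2}$$

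*Proof.* Write $\lambda=\sin^2\theta$. For $\alpha\in(0,\pi/2)$, let $\mathcal C(1,\alpha)$ be the single entry $1/\sin^2\alpha$. Let $\mathcal C(2m,\alpha)$ be $\mathcal C(m,\alpha/2)$ followed by $\mathcal C(m,\pi/2-\alpha/2)$. The identity
$$1-\frac{\sin^22u}{\sin^2\alpha}=\Big(1-\frac{\sin^2u}{\sin^2(\alpha/2)}\Big)\Big(1-\frac{\sin^2u}{\cos^2(\alpha/2)}\Big)$$
shows that $\mathcal C(m,\alpha)$ has polynomial $1-\sin^2(m\theta)/\sin^2\alpha$, and hence mass $m^2/\sin^2\alpha$. Its first entry is $1/\sin^2(\alpha/m)\ge m^2/\alpha^2$, which is at least a third of the mass. If $\alpha\ge\pi/4$, as holds for every second half, the polynomial is bounded by 1. We prove three facts by induction on $m$. All are clear for $m=1$.

*(a) Proper suffixes are bounded by 1.* Such a suffix is either a proper suffix of the second half, or a possibly empty proper suffix of the first half followed by the whole second half.

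*(b) Prefixes are bounded by $\max\{1,\lambda\cdot\mathrm{mass}\}$.* Let the halves have masses $H_1\ge H_2$. Since $|\sin m\theta|\le m|\sin\theta|$, the polynomial of the first half is bounded by $\max\{1,H_1\lambda\}$. It is also bounded by $\cot^2(\alpha/2)=H_1/H_2$. Its product with $\max\{1,H_2\lambda\}$ is therefore at most $\max\{1,H_1\lambda\}$.

*(c) Inequality (2) holds.* For prefixes, use (b) and the size of the first entry. Any other stretch lies in one half, or is a proper suffix of the first half followed by a prefix of the second.

Let $\mathcal R_n$ consist of two copies of $\mathcal C(m,\pi/4)$ for each of $m=1,2,4,\dots,n/2$, in this order. Its length and mass are as stated. The list $\mathcal C(m,\pi/4)$ has polynomial $\cos(2m\theta)$, so the suffix bound and (2) pass to $\mathcal R_n$. Its entries are $\sin^{-2}\frac{(2k-1)\pi}{4m}$ for $1\le k\le m$. Their square roots sum to at most $\sum_k\frac{2m}{2k-1}\le2m\log_2n$, which gives the bound on $\sum_s\sqrt{\gamma_s}$.

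The polynomial of $\mathcal R_m$ is $D_m=\sin^2(2m\theta)/(m^2\sin^22\theta)\in[0,1]$, where $\mathcal R_1$ is empty. For $\lambda\le1/2$ we have $\sin^22\theta\ge2\lambda$, so $D_m\max\{1,2m^2\lambda\}\le1$. Together with (b), this bounds every prefix of $\mathcal R_n$ by 1. Finally,
$$D_{2m}=D_m\cos^2(2m\theta)\le D_m(1-2m^2\lambda D_m)\le\frac{D_m}{1+2m^2\lambda D_m}.$$
By induction, $D_n\le(1+\frac23(n^2-1)\lambda)^{-1}\le(1+n^2\lambda/2)^{-1}$. ∎

A long step amplifies the errors made before it. We therefore precede each long step by smaller blocks, in decreasing order, which damp those errors.

*Proof of Theorem 1.* For $h\le1$, take the single entry $h$. For $h=n^2\ge4$ we use induction. Put $\beta=256\ell^2$, so $\Lambda=50\beta$. Call the entries of $\mathcal R_n$ *original*. For each original entry $\gamma\ge\beta$, let $k(\gamma)$ be the largest power of 4 not exceeding $\gamma/\beta$, and note that $k(\gamma)<h$. Insert the group
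$$\mathcal B_{k(\gamma)},\ \mathcal B_{k(\gamma)/4},\ \dots,\ \mathcal B_1$$
immediately before $\gamma$. The resulting list is $\mathcal B_h$.

Inserting tame lists preserves tameness and cannot increase the absolute value of the full polynomial. This gives item 2. The length is at most $2n+\sum_\gamma8\sqrt{\gamma/\beta}\le4n$. The scales of the inserted blocks sum to at most $\frac43\sum_\gamma\gamma/\beta\le h/100$, so the mass lies in $[h,2h]$. This gives item 1.

For item 3, consider the stretch from $s+1$ to $t$. If it contains no original entry, then it either stays in the inserted block containing $s$, or has norm at most 1 by tameness.

Otherwise, let $\gamma$ be its largest original entry. The original entries contribute a factor of at most $\max\{1,3\gamma\lambda\}$, by (2). The remaining factors are prefixes, suffixes or whole copies of inserted blocks. If one whole block of scale $k$ is present, item 2 bounds the norm by $\max\{1,6\gamma/k\}$. There are three cases.

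- If $\gamma<\beta$, the norm is at most $3\beta/2$.
- If $\gamma\ge\beta$ and $s$ precedes the group of $\gamma$, the norm is at most $6\gamma/k(\gamma)\le24\beta$.
- If $s$ lies in the block of scale $k$ in that group, the norm is at most $24\gamma/k$. For $k>1$ this uses the next block, and for $k=1$ it is immediate.

A group has at most $\ell$ blocks, and a block of scale $k$ has mass at most $2k$. Adding the sensitivities internal to the inserted blocks, we get
$$\sum_s\chi_s\le\frac{\Lambda h}{100}+24\beta\cdot2h+48\ell\cdot\frac{4h}3\le\Lambda h.\qquad∎$$

## 5 SGDSB: Adaptive Stepsizes with Restarts

SGD with Stable Blocks (SGDSB) runs cycles of warm-up and decay, and restarts whenever it has moved a distance $R$.

Fix $\delta\in(0,1)$ and an integer $\ell\ge C_0\ln(2Q/\delta)$. The absolute constant $C_0$ is chosen last, so we may assume that $\ell$ exceeds any constant arising in the proofs. Set
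$$H=(\ell^3\rho\varepsilon)^{-1/2},\qquad R=\frac{\varepsilon H}{\ell},\qquad B=4\big\lceil\ell^{10}(1+\sigma^2/\varepsilon^2)\big\rceil.$$
Let $J\ge0$ be the least integer with $4^J\ge2MH$. Then $4^J\le8\kappa\le8Q^2$, so $J\le\ell$. Let $N$ be the least power of 4 with $N\ge4\Lambda\max\{1,B/b\}$.

*Level* $j$ consists of $N$ copies of $\mathcal B_{4^j/N}$. A *cycle* consists of the levels $0,1,\dots,J,J,\dots,1,0$. Let $m$ be its length. The *epoch list* $\gamma_1,\dots,\gamma_{2m}$ consists of two cycles, and its mass is at most $11\cdot4^J$.

For an entry $s$ in level $j$, with sensitivity $\chi_s$ in its own block, define
$$a_s=\chi_s/4^j,\qquad b_s=\lceil Ba_s\rceil.$$
Theorem 1 gives $a_s\le\Lambda/N$ and bounds the sum of the $a_s$ over a level by $\Lambda$. Hence
$$\sum_sa_s\le C\ell^3,\qquad b_s\le\min\{b,B/4\}. \tag{3}$$

> **Algorithm 1: SGDSB**
>
> 1. Start an epoch, with the current iterate as its anchor $x^\circ$.
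> 2. For $s=1,\dots,2m$:
>    - (a) Draw $8\ell$ minibatch gradients of size $b_s$, with stepsize 0. Let $\bar g$ be their center.
>    - (b) Draw up to $\ell$ more, one at a time. Accept the first within $6\sigma/\sqrt{b_s}+\sigma\sqrt B/b_s$ of $\bar g$. Rejected ones get stepsize 0.
>    - (c) Give the accepted gradient stepsize $4^{-J}H\gamma_s$. If the new iterate would be at distance at least $R$ from $x^\circ$, shorten the step so that the distance is exactly $R$, and go to line 1.
>    - (d) If $s=m$, draw $8\ell B$ single gradients with stepsize 0 and average them in groups of $B$. If the center of these averages has norm at most $\varepsilon/2$, stop.
> 3. Declare failure if nothing is accepted in (b) or if the list runs out.

**Theorem 3.** *Assume H1–H4 and $\varepsilon\le\varepsilon_0$. With probability at least $1-\delta$, SGDSB stops after at most $\ell^{18}Q_b(\varepsilon,\sigma)$ samples, and its last iterate $\hat x$ satisfies*
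$$\|\nabla f(\hat x)\|\le\varepsilon,\qquad f(\hat x)\le f(x_1)+\varepsilon^{3/2}/\sqrt\rho.$$

A few comments will help in reading the proof. Every move has the form (1) with $\eta_t\ge0$. The centers only decide the stepsizes and when to stop. For $b=1$, each move uses a single sample. We have not optimized the power of $\ell$.

The main difficulty is that negative curvature can force a restart in the middle of a block. At that moment, noise in directions of large positive curvature may have raised $f$ by much more than an epoch gains. We therefore measure progress at a nearby *shadow point*, from which this noise has been removed.

Multiplying $f$ and the oracle by a constant, and scaling the parameters accordingly, does not change the iterates. So we assume $H=4^J$, and then $M\le1/2$. Put $w=R/\ell$, and note that
$$w/H=\varepsilon/\ell^2,\qquad\rho RH=\ell^{-4}.$$

Fix an epoch and condition on its past. Let
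$$g=\nabla f(x^\circ),\qquad A=\nabla^2f(x^\circ),\qquad q(u)=\langle g,u\rangle+\tfrac12\langle u,Au\rangle.$$
Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $A$ onto $\lambda\ge0$ and $\lambda<0$. Let $u_t$ be the displacement from $x^\circ$ after entry $t$, before any shortening. Write the accepted gradient at entry $s$ as $g+Au_{s-1}+\zeta_s$. Then $\zeta_s$ is the sampling noise plus a Taylor remainder of norm at most $\rho R^2/2$. Define
$$\tau_t=\sum_{s\le t}\gamma_s,\qquad P_t=p_{1:t},\qquad\varphi_t(\lambda)=\sum_{s\le t}\gamma_sp_{s+1:t}(\lambda)=\frac{1-P_t(\lambda)}{\lambda}.$$
Unrolling the updates gives
$$u_t=-\varphi_t(A)g-\sum_{s\le t}\gamma_sp_{s+1:t}(A)\zeta_s. \tag{4}$$

**Lemma 4.** *Except with probability $Cme^{-\ell}$, every execution of line 2(b) accepts a gradient, the estimate in line 2(d) has error at most $\varepsilon/4$, and the following bounds hold whenever the entries involved are reached:*
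$$\|\Pi_+(u_t+\varphi_t(A)g)\|\le C_1w, \tag{5}$$
$$\|\Pi_-(\varphi_t(A)^{-1}u_t+g)\|\le Cw/\tau_t, \tag{6}$$
$$\|\Pi_+(g+Au_m-P_m(A)g)\|\le Cw/H, \tag{7}$$
$$\|\Pi_-(\varphi_m(A)^{-1}(u_{2m}-u_m)+g+Au_m)\|\le Cw/H. \tag{8}$$
*Here $C_1$ is an absolute constant, and the inverses are taken on the range of $\Pi_-$.*

*Proof.* The claim about line 2(d) follows from $6\sigma/\sqrt B\le\varepsilon/4$. Next, suppose that $\bar g$ is within $6\sigma/\sqrt{b_s}$ of the true gradient, which fails with probability at most $e^{-\ell}$. By Chebyshev's inequality, each draw in 2(b) is then rejected with probability at most $b_s/B\le1/4$. So some draw is accepted except with probability $4^{-\ell}$.

Let $e_s$ be the noise of the accepted draw. Set $e_s=0$ if entry $s$ is not reached, if $\bar g$ is inaccurate, or if nothing is accepted. Conditionally on the history before entry $s$,
$$\|e_s\|\le\frac{7\sigma\sqrt B}{b_s},\qquad\mathbb E\|e_s\|^2\le\frac{2\sigma^2}{b_s},\qquad\|\mathbb Ee_s\|\le\frac{2\sigma}{\sqrt B}.$$
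The last bound follows from H1 and the Cauchy–Schwarz inequality on the rejection event.

Take any matrices $W_s$, fixed at the start of the epoch, with $\|W_s\|\le8a_s$. Since $b_s\ge Ba_s$, the centered terms $W_s(e_s-\mathbb Ee_s)$ have norm at most $C\sigma/\sqrt B$. By (3), their conditional variances sum to at most $C\ell^3\sigma^2/B$. Apply Bernstein's inequality, and add the biases and the Taylor remainders. Outside the failures above and a further event of probability $2e^{-\ell}$, the sum over the entries reached satisfies
$$\Big\|\sum_sW_s\zeta_s\Big\|\le C\ell^3\Big(\frac\sigma{\sqrt B}+\rho R^2\Big)\le\frac{Cw}H. \tag{9}$$
We apply (9) to $O(m)$ choices of $(W_s)$.

For (5), tameness gives $\gamma_s\|p_{s+1:t}\|\le\chi_s\le Ha_s$, even when $s$ and $t$ lie in different blocks. Take $W_s=\gamma_sp_{s+1:t}(A)\Pi_+/H$ for $s\le t$.

For (6), let $\lambda<0$, so that $P_s(\lambda)$ increases with $s$. The coefficient of $\zeta_s$ is, up to sign,
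$$\omega_s=\frac{\gamma_sp_{s+1:t}}{\varphi_t}=\frac{\gamma_s/P_s}{\sum_{i\le t}\gamma_i/P_i}\le\frac{\gamma_s}{\tau_s}.$$
If $s>N$ lies in level $j$, then $\tau_s\ge4^{j-1}$, so $\omega_s\le4a_s$. The first $N$ entries equal $1/N$ and have $1\le P_i\le2$, so for them $\omega_s\le2a_s/\min\{1,\tau_t\}$. Now (9) gives the bound $Cw/(H\min\{1,\tau_t\})$. This implies (6), because $\max\{1,\tau_t\}\le11H$.

For (7), the coefficient is $\gamma_s\lambda p_{s+1:m}(\lambda)$ with $\lambda\ge0$. If $s$ lies in level $j\ge1$, a whole level $j-1$ lies between $s$ and the end of the cycle. Hence
$$|\lambda p_{s+1:m}|\le\frac{\lambda}{1+4^{j-1}\lambda/2}\le\frac8{4^j}.$$
For $j=0$ the final bound holds by tameness. So the coefficient is at most $8a_s$ in absolute value.

Finally, the second cycle repeats the first, with $g$ replaced by $g+Au_m$. The argument for (6) applied to it gives (8), since $\tau_m\ge H$. ∎

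The next lemma moves the shadow point through one epoch.

**Lemma 5.** *Assume the conclusions of Lemma 4. Let $u$ be the displacement after some entry, including any shortening, and let $\tau$ be the mass used so far. Suppose that $\|v\|\le2C_1w$ and $\langle v,A\Pi_-v\rangle\ge-\rho R^3$. Then there is $v'$ in the range of $\Pi_+$ with $\|v'\|\le2C_1w$ and*
$$f(x^\circ+u+v')-f(x^\circ+v)\le-\frac{\|u\|^2}{34\tau}+\frac{CR^2}{\ell\tau}.$$

*Proof.* Write $u=(1-\alpha)u_{t-1}+\alpha u_t$ with $\alpha\in(0,1]$. The polynomials $P,\varphi$ and the mass $\tau$ of the steps actually taken are the same convex combinations.

*Step 1: scalar bounds.* We claim that on $[0,1/2]$,
$$|P(\lambda)|\le(1+\tau\lambda/8)^{-1},\qquad\varphi(\lambda)\le\tau. \tag{10}$$
The second bound follows from $\varphi_t=\sum_{s\le t}\gamma_sP_{s-1}$ and tameness. The first is clear for $t=1$. For $t\ge2$, let $S$ be the sum of the scales of the blocks completed before entry $t$. Since $N\ge4$, the current block has scale at most $S$. Thus $S\le\tau_{t-1}\le\tau_t\le4S$. By Theorem 1, both $|P_{t-1}|$ and $|P_t|$ are at most $(1+S\lambda/2)^{-1}$, which proves (10).

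For $\lambda<0$ we have $\tau\le\varphi\le(e^{\tau|\lambda|}-1)/|\lambda|$. Put $\psi=1/\varphi=\lambda/(1-P)$. On $[-1/2,1/2]$,
$$0<\psi(\lambda)\le\frac8\tau+\max\{\lambda,0\},\qquad\psi(\lambda)-\frac\lambda2\ge\frac1{34\tau}. \tag{11}$$
The first bound follows from those above. For the second, consider three cases.

- If $\lambda<0$, then $\psi-\lambda/2\ge\frac{|\lambda|}2\coth\frac{\tau|\lambda|}2\ge1/\tau$.
- If $0\le\lambda\le1/\tau$, use $\psi\ge1/\tau$.
- If $\lambda>1/\tau$, then $P\ge-8/9$, so $\psi\ge9\lambda/17$.

Split the space into the eigenvalues at most $8/\tau$ and those above $8/\tau$. We mark the two components by "lo" and "hi". The quadratic $q$ is additive over this splitting.

*Step 2: the low part.* We claim that
$$\|(\psi(A)u+g)_{\rm lo}\|\le Cw/\tau. \tag{12}$$
Inequality (5) passes to $u,\varphi$ by convexity. Together with $\psi\le16/\tau$, this handles the eigenvalues in $[0,8/\tau]$. On the negative eigenvalues, $\psi(A)u+g$ is a combination of the vectors in (6) for $t-1$ and $t$. The multipliers are $(1-\alpha)\varphi_{t-1}/\varphi$ and $\alpha\varphi_t/\varphi$, both in $[0,1]$. The first term is absent if $t=1$, and otherwise $\tau_{t-1}\ge\tau/4$. This proves (12).

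By (11), (12) and $\|u\|\le R$,
$$q(u_{\rm lo})=-\big\langle u_{\rm lo},(\psi(A)-\tfrac12A)u_{\rm lo}\big\rangle+\langle\psi(A)u+g,u_{\rm lo}\rangle\le-\frac{\|u_{\rm lo}\|^2}{34\tau}+\frac{CwR}\tau.$$
They also give $\|g_{\rm lo}\|\le CR/\tau$. By the assumptions on $v$, it follows that $q(v_{\rm lo})\ge-CwR/\tau-\rho R^3/2$.

*Step 3: the high part.* Let $z=(P(A)v-\varphi(A)g)_{\rm hi}$, which is the result of the same steps started at $v_{\rm hi}$ without errors. Set $v'=z-u_{\rm hi}$. On this part $|P|\le1/2$, so (5) gives $\|v'\|\le\|v\|/2+C_1w\le2C_1w$.

The vector $y=z-v_{\rm hi}$ equals $-\varphi(A)(g+Av)_{\rm hi}$ and lies within $4C_1w$ of $u_{\rm hi}$. Hence
$$q(z)-q(v_{\rm hi})=-\big\langle y,(\psi(A)-\tfrac12A)y\big\rangle\le-\frac{\|u_{\rm hi}\|^2}{34\tau}+\frac{CwR}\tau.$$

Now add the two parts, using $u+v'=u_{\rm lo}+z$. Replacing $q$ by $f$ costs at most $C\rho R^3$, by H4. Since $\rho R^3=R^2/(\ell^4H)\le11wR/\tau$, the lemma follows. ∎

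*Proof of Theorem 3.* Assume that the conclusions of Lemma 4 hold in each of the first $E=1+\lfloor748\Delta H/R^2\rfloor$ epochs that are started. Note that $E\le C\ell^{7/2}K$.

*Each restart makes progress.* We attach to each anchor a shadow point $x^\circ+v$. Initially $v=0$. After a restart, the new $v$ is the vector $v'$ from Lemma 5. We must check that it satisfies the curvature hypothesis of that lemma for the new Hessian.

Let $A'$ be the previous Hessian and $\Pi'_+$ its nonnegative spectral projection. Then $v=\Pi'_+v$ and $\|A-A'\|\le\rho R$. For $\mu>0$, let $\Pi_\mu$ project onto the eigenvalues of $A$ that are at most $-\mu$. Differentiating $e^{sA}\Pi_\mu\Pi'_+e^{-sA'}$ in $s$ gives
$$\Pi_\mu\Pi'_+=\int_0^\infty e^{sA}\Pi_\mu(A'-A)\Pi'_+e^{-sA'}\,ds.$$
So $\|\Pi_\mu\Pi'_+\|\le\rho R/\mu$, which is the bound of Davis & Kahan (1970). Therefore
$$-\langle v,A\Pi_-v\rangle=\int_0^\infty\|\Pi_\mu v\|^2d\mu\le\|v\|^2\int_0^\infty\min\Big\{1,\frac{\rho^2R^2}{\mu^2}\Big\}d\mu=2\rho R\|v\|^2\le\rho R^3.$$
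Thus Lemma 5 applies in every epoch. At a restart we have $\|u\|=R$ and $\tau\le11H$, so the value of $f$ at the shadow point drops by at least $R^2/(748H)$. Hence one of the first $E$ epochs has no restart.

*That epoch stops at a good point.* By (10) and (11), $|P_m|/\varphi_m\le8/\tau_m\le8/H$ on $[0,1/2]$. With (5), this gives $\|\Pi_+P_m(A)g\|\le CR/H$. By (7),
$$\|\Pi_+(g+Au_m)\|\le CR/H. \tag{13}$$
Suppose the algorithm does not stop at entry $m$. It then completes the second cycle inside the ball, and (8) gives $\|\Pi_-(g+Au_m)\|\le CR/H$. Adding the Taylor remainder,
$$\|\nabla f(x^\circ+u_m)\|\le CR/H=C\varepsilon/\ell\le\varepsilon/4.$$
Then line 2(d) would have stopped the algorithm, a contradiction. So it stops at $\hat x=x^\circ+u_m$, and the test guarantees $\|\nabla f(\hat x)\|\le3\varepsilon/4$.

Apply Lemma 5 with $u=u_m$. Since $\langle v',Av'\rangle\ge0$, (13) gives $q(u_m)\le q(u_m+v')+CwR/H$. Consequently
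$$f(\hat x)\le f(x^\circ+v)+CR^2/H\le f(x_1)+\varepsilon^{3/2}/\sqrt\rho.$$

*Cost.* We have $N\le C\ell^{12}(1+\sigma^2/(b\varepsilon^2))$. By Theorem 1,
$$m\le C\big(\ell N+\sqrt{N4^J}\big)\le C\ell^{13}Q/K.$$
An epoch uses at most $9\ell(2m+B\sum_sa_s)+8\ell B\le C\ell^{14}Q/K$ samples. The total is at most $C\ell^{35/2}Q\le\ell^{18}Q$. The failure probability is at most $CEme^{-\ell}\le\ell^{18}Qe^{-\ell}\le\delta$ when $C_0$ is large. ∎

## 6 Adapting to the Level of Noise

As in Zhuang et al. (2019), the rate can be attained without knowing $\sigma$. Some care is needed, because a run that underestimates the noise may increase $f$, and SGD cannot return to an earlier point. We therefore try the most cautious guesses first.

**Theorem 6.** *Assume H1–H4, and let $\ell=\lceil C_0\ln(4T^2/\delta)\rceil$. There is a stepsize rule that is given only $T,\delta,b,M,\rho,\Delta$, uses at most $T$ samples, and has the following guarantee. If $\varepsilon\le\varepsilon_0$ and $T\ge\ell^{20}Q_b(\varepsilon,\sigma)$, its output satisfies $\|\nabla f\|\le\varepsilon$ with probability at least $1-\delta$.*

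For $b=1$ and fixed $M,\rho,\Delta$, the gradient norm is thus
$$\widetilde O\big(T^{-4/7}+(\sigma/T)^{4/11}+(\sigma^2/T)^{2/7}\big).$$
The corresponding guarantee of Zhuang et al., in expectation and with bounded gradients in place of H4, is $\widetilde O(T^{-1/2}+(\sigma^2/T)^{1/4})$.

*Proof.* For $j=1,2,\dots$, put $\varepsilon_j=2^{-j}\varepsilon_0$. Let $\sigma_j$ be the largest $s\ge0$ with $Q_b(\varepsilon_j,s)\le T/(4\ell^{19})$. The stages end when no such $s$ exists. Since $Q_b(\varepsilon_j,0)\ge2^{7j/4}$, there are at most $\log_2T\le\ell$ stages.

In stage $j$, run SGDSB from the current iterate with parameters $\varepsilon_j,\sigma_j,\ell$, for at most $T/(2\ell)$ samples. Then estimate the gradient at the endpoint, with zero stepsizes, by the center of $8\ell$ averages of $\lfloor T/(16\ell^2)\rfloor$ samples each. Output the endpoint whose estimate has the smallest norm.

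Choose $k$ with $\varepsilon/4<\varepsilon_k\le\varepsilon/2$. For $j\le k$,
$$Q_b(\varepsilon_j,\sigma)\le128\,Q_b(\varepsilon,\sigma)\le T/(4\ell^{19}),$$
so stage $j$ exists and $\sigma_j\ge\sigma$. Apply Theorem 3 to these stages in turn, with gap $2\Delta$ and failure probability $\delta/(2T)$. This gap bound remains valid because $\sum_{j\ge1}\varepsilon_j^{3/2}/\sqrt\rho\le\Delta$. Each of these stages finishes within its budget, and stage $k$ ends with gradient norm at most $\varepsilon/2$.

Except with probability $\delta/2$, the estimates of all stages have error at most $C\sigma\ell/\sqrt T\le\varepsilon/4$. The selected endpoint then has gradient norm at most $\varepsilon$. ∎

## 7 A Lower Bound for All Stepsizes

We now show that the rate cannot be improved, even by a rule that knows $f$ and all future samples.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $M,\rho,\Delta>0$, $\sigma\ge0$, $b\in\{1,2,\dots,\infty\}$, $\delta\in(0,1)$ and $\varepsilon\le c\varepsilon_0$. There are a dimension $d$, a function $f$ with initial gap at most $\Delta$, and an oracle, satisfying H1–H4, for which the following holds with probability at least $1-\delta$. For every sequence of real stepsizes and every sequence of batch sizes at most $b$, each iterate of (1) computed from at most $cQ_b(\varepsilon,\sigma)$ samples has $\|\nabla f\|>\varepsilon$.*

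The hard function is a sum of two parts in separate variables. Each part constrains the quantity $\sum_t\min\{|\eta_t|,h\}$, for a threshold $h$ set by the noise. A noisy chain requires this sum to be large. A noiseless quadratic lets it grow by only about $\sqrt{h/M}$ per step. We begin with the quadratic.

**Lemma 8.** *Let $hM\ge4$ and let $T\ge1$ be an integer. There is an $M$-smooth convex quadratic, with gap at most $4\varepsilon^2T\sqrt{h/M}$ at the origin, with the following property. If at most $T$ exact gradient steps from the origin end with gradient norm at most $\varepsilon$, then*
$$\sum_t\min\{|\eta_t|,h\}\le17\,T\sqrt{h/M}.$$

*Proof.* Let $\mathcal T_k$ be the Chebyshev polynomials. Put $a=1/h$, $n=T+1$ and $X(\lambda)=(M+a-2\lambda)/(M-a)$. Let $\lambda_1,\dots,\lambda_n\in[a,M]$ be the roots of $\mathcal T_n(X(\lambda))$, and take the quadratic $\sum_j(\lambda_jx_j^2/2+2\varepsilon x_j)$. Its gap is $2\varepsilon^2\sum_j1/\lambda_j$. This obeys the stated bound because
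$$\sum_j\frac1{\lambda_j}=\frac2{M-a}\cdot\frac{\mathcal T_n'(X(0))}{\mathcal T_n(X(0))}\le\frac{2n}{(M-a)\sqrt{X(0)^2-1}}=\frac n{\sqrt{aM}}.$$

Let $p(\lambda)=\prod_t(1-\eta_t\lambda)=\sum_{k\le T}c_k\mathcal T_k(X(\lambda))$. The final gradient has coordinates $2\varepsilon p(\lambda_j)$, so $\sum_jp(\lambda_j)^2\le1/4$. Discrete orthogonality at the Chebyshev nodes gives $\frac n2\sum_kc_k^2\le\frac14$, and hence $\sum_k|c_k|\le1$.

The polynomial $\mathcal T_k(1+z)$ has nonnegative coefficients. So for complex $z$,
$$|\mathcal T_k(1+z)|\le\mathcal T_k(1+|z|)\le e^{k\sqrt{2|z|}}.$$
For $0<u\le h$, the imaginary point $\mathrm i/u$ satisfies $|X(\mathrm i/u)-1|\le4/(uM)$. Therefore
$$\tfrac12\sum_t\ln(1+\eta_t^2/u^2)=\ln|p(\mathrm i/u)|\le T\sqrt{8/(uM)}.$$
Integrate over $u\in(0,h)$, and use $\int_0^h\ln(1+\eta^2/u^2)\,du\ge(\ln2)\min\{|\eta|,h\}$. ∎

*Proof of Theorem 7.*

*The chain.* Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1/2]$ and $S=1$ on $[1,\infty)$. Put $\Phi(y)=\pi+2\arctan y$ and $\Theta(y)=\int_{-\infty}^{-y}S$. With $Y_0=1$, define
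$$F(Y)=\sum_{k=1}^n\big[\Theta(Y_k)-S(Y_{k-1})\Phi(Y_k)\big].$$
Then $F(0)-\inf F\le2\pi n$, and
$$-\partial_kF=S(-Y_k)+S(Y_{k-1})\Phi'(Y_k)+S'(Y_k)\Phi(Y_{k+1}),$$
where the last term is absent for $k=n$. All three terms are nonnegative. We read off three facts.

- $|\partial_kF|\le\Gamma$ for an absolute constant $\Gamma\ge1$.
- If $Y_{k-1}\le1/2$ and $Y_k=0$, then $\partial_kF=0$.
- If $k$ is the first index with $Y_k<1$, then $|\partial_kF|\ge1$.

Give link $k$ the variables $y_k\in\mathbb R$ and $z_k\in\mathbb R^D$, where $D\ge Q^2/\delta$. Define
$$G(y,z)=F(Y),\qquad Y_k=y_k+1-\sqrt{1+\|z_k\|^2}.$$
Each summand of $G$ involves at most two consecutive links. Its second and third derivatives are bounded by an absolute constant, because $S$ and $\Phi$ are bounded and $S,\Phi,\Theta,Y_k$ have bounded derivatives of orders one to three. So $\nabla G$ and $\nabla^2G$ are $C_2$-Lipschitz, with $C_2$ independent of $n$ and $D$.

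Set $r=\sqrt{2C_2\varepsilon/\rho}$ and $n=\lfloor\Delta/(8\pi\varepsilon r)\rfloor$. The first part of $f$ is $2\varepsilon r\,G(x/r)$, and SGD starts at the origin. For $\varepsilon\le c\varepsilon_0$, this part satisfies H3 and H4 and has gap at most $\Delta/2$. Moreover, $n\ge\Delta/(16\pi\varepsilon r)\ge cK$. Its gradient has norm at least $2\varepsilon$ unless every $Y_k\ge1$.

*The oracle.* The *front* at a point is the largest $k\le n$ such that $z_k\ne0$ or $Y_{k-1}>1/2$. A sample is a uniform index in $\{1,\dots,D\}$ and a uniform sign. The oracle returns the true gradient, with $\pm\sigma$ added to that coordinate of $z_k$ for the front $k$. Thus H1 and H2 hold.

With probability at least $1-\delta$, the first $\lfloor Q\rfloor$ indices are distinct. We work on this event, and the rest of the proof is deterministic. Suppose that some choice of stepsizes and batches reaches gradient norm at most $\varepsilon$ within $Q$ samples.

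*Crossing one link.* Let $t_k$ be the first time at which $Y_k>1/2$, with $t_0=1$. Before time $t_k$, the links after $k$ receive neither gradient nor noise, so they are still zero at time $t_k$. Hence $t_0<t_1<\dots<t_n$, and link $k$ is zero at time $t_{k-1}$. Call the steps $t_{k-1}\le t<t_k$ *phase* $k$.

The true gradient with respect to $z_k$ is parallel to $z_k$. So $z_k$ is supported on indices sampled earlier, and new noise is orthogonal to it. If $\sigma>0$, the front equals $k$ throughout the phase: $Y_{k-1}>1/2$ until the first nonzero step, and $z_k\ne0$ afterwards.

In the variables $(y,z)=x/r$, step $t$ has stepsize $\theta_t=2\varepsilon\eta_t/r$ on $G$, and its gradient noise has norm $\sigma/(2\varepsilon\sqrt{b_t})$. Let $Z_t$ be the value of $\sqrt{1+\|z_k\|^2}$ at time $t$. The true gradient moves each of $y_k$ and $z_k$ by at most $\Gamma|\theta_t|$. Thus, during the phase,
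$$Z_{t+1}\ge Z_t-\Gamma|\theta_t|,\qquad Z_{t+1}^2\ge Z_t^2-2\Gamma|\theta_t|Z_t+\frac{\sigma^2\theta_t^2}{4\varepsilon^2b_t}. \tag{14}$$

Let $L=\sum|\theta_t|$, where sums run over the phase. At its end, $y_k\le\Gamma L$ and $Y_k>1/2$, so $1\le Z_{t_k}<\Gamma L+1/2$. Hence $\Gamma L>1/2$ and $Z_{t_k}\le2\Gamma L$. The first inequality in (14) then gives $Z_t\le3\Gamma L$ throughout the phase. Summing the second gives
$$\frac{\sigma^2}{\varepsilon^2}\sum\frac{\theta_t^2}{b_t}\le40\Gamma^2L^2. \tag{15}$$

*Counting samples.* By the Cauchy–Schwarz inequality, $L^2\le(\sum\theta_t^2/b_t)(\sum b_t)$. By (15), each phase therefore uses at least $\sigma^2/(40\Gamma^2\varepsilon^2)$ samples. The whole run uses at least $cK\sigma^2/\varepsilon^2$.

*Counting steps.* Put $\nu=\max\{1,\sigma^2/(b\varepsilon^2)\}$. From (15) and the trivial bound $\sum\theta_t^2\le L^2$, we get $\sum\theta_t^2\le40\Gamma^2L^2/\nu$. So the steps with $|\theta_t|\le80\Gamma^2L/\nu$ contribute at least half of $L$. Each of them satisfies $\min\{|\theta_t|,1/\nu\}\ge|\theta_t|/(80\Gamma^2L)$. In every phase, therefore,
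$$\sum\min\{|\theta_t|,1/\nu\}\ge\frac1{160\Gamma^2}.$$
Set $h=r/(2\varepsilon\nu)$ and sum over the phases. For an absolute constant $c_1\in(0,1)$,
$$\sum_t\min\{|\eta_t|,h\}\ge c_1\Delta/\varepsilon^2. \tag{16}$$

Define
$$T^\star=\frac{c_1\Delta}{18\varepsilon^2}\sqrt{\frac Mh}\ \ge\ cK\sqrt{\kappa\nu}.$$
If $hM<4$ or $T^\star<1$, then (16) alone forces at least $T^\star$ steps, and $f$ needs no second part.

Otherwise, let the second part of $f$ be the quadratic of Lemma 8 with $T=\lfloor T^\star\rfloor$, in new variables that receive no noise. It depends only on the problem parameters, and its gap is at most $\Delta/2$. A run of at most $T$ steps would satisfy $\sum_t\min\{|\eta_t|,h\}\le\frac{17}{18}c_1\Delta/\varepsilon^2$, contradicting (16).

Every step uses at least one sample. So the run uses at least $cK\max\{\sqrt{\kappa\nu},\sigma^2/\varepsilon^2\}\ge cQ/3$ samples. Decreasing $c$ completes the proof. ∎

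## 8 Conclusions and Future Work

We have determined, up to logarithmic factors, what the choice of stepsizes can achieve for SGD on non-convex functions with Lipschitz gradient and Hessian. The best rule is polynomially faster than the classical rate at every noise level, needs only finite variance, and can adapt to that variance. In an intermediate range of noise, no single-sample rule matches general first-order methods. Varying the batch size closes this gap.

Several questions remain. Our logarithmic factors and constants are large, so SGDSB is not intended as a practical method. It would be valuable to obtain the same rate from a simple no-regret learner, and without knowing $M$, $\rho$ or $\Delta$. Our lower bound concerns the iterates themselves in high dimension. We do not know whether the middle term persists when the output may be an average of iterates, or when the dimension is fixed.
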